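# The Capacitated Arc Routing Problem: How Far Matching and Cutset Bounds Can Be Combined

Claude

*Autonomous unpublished manuscript*

This paper studies lower bounds on the deadheading cost of the Capacitated Arc Routing Problem (CARP), that is, on the cost of traveling without servicing. Deadheading is forced by odd vertices and by the successive cutsets around the depot. Let $D$ be the least cost of meeting both requirements together. The bound LB2 of Benavent, Campos, Corberán, and Mota always certifies at least $D/2$, and we prove that the constant $1/2$ is the limit. It cannot be raised by the set partitioning relaxation with all capacity and odd cutset inequalities, nor by any linear or semidefinite relaxation of polynomial size whose constraints do not depend on the costs. Unless P = NP, it cannot be raised by any lower bound computable in polynomial time. These results hold on planar networks of rings and spokes in which every edge has load one and $D$ is the optimal deadheading cost. The ratios refer to deadheading rather than total cost, and the number of vehicles is not bounded.

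## INTRODUCTION

In refuse collection, street sweeping, and similar operations, the cost of servicing the streets is known before any route is planned. Only the cost of deadheading depends on the routes. A lower bound for the Capacitated Arc Routing Problem (CARP) is therefore an argument that some amount of deadheading is unavoidable.

Two arguments have long been in use. The first is that the routes form an even graph, so the odd vertices must be paired by extra paths. The second is that every cutset must be crossed by enough vehicles to carry the load behind it. The early bounds of Golden and Wong [13], Assad et al. [3], and Pearn [19] use only the cutset at the depot. Zaw Win [24] introduced a sequence of cutsets moving away from it, and Benavent et al. [6] refined his procedure into the bound LB2. Later bounds use more cutsets (Ahr [1], Wøhlk [23]), linear programs with both kinds of constraints (Belenguer and Benavent [5]), or column generation (Letchford and Oukil [17], Bode and Irnich [8], Bartolini et al. [4]).

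Bound LB2 combines the two arguments only in part. It chooses a stage of the sequence, charges the earlier cutsets without regard to parity, and solves matching problems on the rest of the graph without regard to the later cutsets. The natural goal is the value $D$ obtained by imposing parity and all the successive cutsets at once. The cutsets are few, given in advance, and pairwise disjoint, so one might expect a better matching construction to reach $D$, or to come close.

The known negative results do not settle this. The hardness factor $3/2$ of [13] comes from the difficulty of dividing the load among the vehicles. Similarly, the NP-completeness noted in [6] concerns the decomposition of a given augmented graph into routes. The value $D$ asks for neither. Work on approximation algorithms and integrality ratios, such as [7] for node routing and [25] for the CARP, concerns the total cost.

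We show that LB2 always certifies half of $D$ and that, unless P = NP, no polynomial time lower bound always certifies a larger constant fraction. Without any complexity assumption, the same limit holds for the set partitioning relaxation with all capacity and odd cutset inequalities. It also holds for every linear or semidefinite relaxation of polynomial size with cost-independent constraints. To our knowledge, no such limit was known. The instances are planar, have unit loads and a growing number of vehicles, and have optimal deadheading cost exactly $D$.

Section 1 fixes the notation. Section 2 recalls the existing bounds and proves the guarantee $1/2$. Section 3 constructs the instances, Section 4 proves the three limits, and Section 5 compares the results.

## 1. PROBLEM DEFINITION AND NOTATION

An instance consists of a connected undirected graph $G=(V,E)$ with depot $1$, loads $q_e\ge0$, traversing costs $c_e\ge 0$, servicing costs, and a capacity $Q$. Edges of positive load are *required*. A *route* is a closed walk through the depot that services a set of the edges it traverses, of total load at most $Q$. A *solution* is a collection of routes servicing each required edge exactly once.

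As in [6], $E_R$ is the set of required edges, $d(i)$ the number of them at vertex $i$, and $C_T$ their total servicing cost. Let $K_0=\lceil \sum_e q_e/Q\rceil$.

The *deadheading vector* $x$ of a solution counts the traversals of each edge without service, so the solution costs $C_T+cx$. We write OPT for the minimum of $cx$. On the instances constructed below, OPT is the same whether the number of vehicles is free or fixed at $K_0$.

For $S\subseteq V-\{1\}$, let $\delta(S)$ be the set of edges with exactly one end in $S$, and $q(S)$ the load of the edges with at least one end in $S$. Put
$$r(S)=\max\{0,\;2\lceil q(S)/Q\rceil-|\delta(S)\cap E_R|\},\qquad \bar c(S)=\min_{e\in\delta(S)}c_e .$$
Writing $x(F)=\sum_{e\in F}x_e$, every deadheading vector satisfies
$$x(\delta(i))\equiv d(i) \pmod 2\qquad (i\in V), \tag{1}$$
$$x(\delta(S))\ge r(S)\qquad (S\subseteq V-\{1\}). \tag{2}$$

A sequence $\{1\}=U_0\subset U_1\subset\cdots\subset V$ determines the family $\mathcal F$ of the vertex sets of the components of the graphs $G-U_j$. We consider three minima of $cx$ over nonnegative integer vectors:

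- $M$, subject to (1);
- $Z$, subject to (2) for $S\in\mathcal F$;
- $D$, subject to both.

Thus $\max\{M,Z\}\le D\le \mathrm{OPT}$. Unless stated otherwise, we use the *standard sequence* of [6, 24], in which $U_{j+1}$ consists of $U_j$ and its neighbors. Its cutsets are pairwise disjoint, so $Z=\sum_{S\in\mathcal F}r(S)\bar c(S)$.

## 2. EXISTING LOWER BOUNDS

The value $M$ is found by one minimum cost perfect matching [10], and $Z$ is essentially the first bound of Zaw Win [24]. Bound LB2 can be described as follows.

**Procedure for LB2** [6]

*Step 1.* For each $j$ and each component $S$ of $G-U_j$, take the vertices $i\in S$ in order of distance from $U_j$, making $d(i)$ copies of each, until there are at least $r(S)$ copies. Make one copy of every other odd vertex of $S$. Add $r(S)$ *compulsory* vertices that represent $U_j$. If $S$ has more than $r(S)$ odd vertices, make up the difference with *optional* vertices that also represent $U_j$.

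*Step 2.* Find a minimum cost perfect matching, with shortest path distances as costs. Compulsory vertices must be matched with copies. Optional vertices may also be matched with each other at no cost. Let $L_j$ be the total cost over the components of $G-U_j$.

*Step 3.* Let $Z_j$ be the sum of $r(S)\bar c(S)$ over the components of the stages before $j$. Set $\mathrm{LB2}=C_T+\max_j(Z_j+L_j)$.

The column generation bounds are built on the following linear program; see [8, 17]. Give nonnegative weights of sum $K_0$ to the routes, so that each required edge is serviced with total weight one. Let $x$ be the weighted sum of their deadheading vectors. Require (2) for *all* $S$, and $x(\delta(S))\ge1$ whenever $|\delta(S)\cap E_R|$ is odd. We denote the minimum of $cx$ by SP. Our routes never service an edge twice, so SP is at least as strong as the versions that allow repeated service.

The next theorem is elementary. Its first part adds a parity correction to a network solution, as is customary for postman problems [12].

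**Theorem 1.** For every sequence, $D\le M+Z$. For the standard sequence, both $\mathrm{LB2}-C_T$ and SP are at least $\max\{M,Z\}\ge D/2$.

*Proof.* Two members of $\mathcal F$ are either nested, or disjoint and not joined by an edge. Hence the members whose cutsets contain a given edge all contain the same end of it, and they form a directed path in the inclusion forest of $\mathcal F$. The constraints (2) for $\mathcal F$ therefore have a network matrix, which is totally unimodular [22].

Let $u$ attain $M$ and $z$ attain $Z$. If $r(S)>0$, then $r(S)$ and $u(\delta(S))$ both have the parity of $|\delta(S)\cap E_R|$. The system
$$y\ge 0,\qquad y(\delta(S))\ge\tfrac12\max\{0,\,r(S)-u(\delta(S))\}\quad(S\in\mathcal F)$$
thus has integer right-hand sides. It is satisfied by $z/2$, so it has an integer solution $y$ of cost at most $Z/2$. The vector $u+2y$ shows that $D\le M+Z$.

In LB2, the number of copies of a vertex $i$ has the parity of $d(i)$. The shortest paths selected by the matchings of stage $0$ therefore satisfy (1) away from the depot, and hence also at the depot. So $L_0\ge M$. Each compulsory vertex is matched at cost at least $\bar c(S)$, so $Z_j+L_j\ge Z$ at the last stage.

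Finally, $\mathrm{SP}\ge Z$ by (2), and $\mathrm{SP}\ge M$ because the minimum of $cx$ over $x\ge0$ under the odd cutset inequalities is $M$ [10]. ■

## 3. WEB INSTANCES

In the instances of this section, parity forces a deadheading path from the depot to the boundary of the network. There are many cheapest paths, and they distribute their cost differently among the cutsets. A path that spreads it properly satisfies all the cutsets. A path that concentrates it leaves almost all of $Z$ still to be paid.

### 3.1. Schemes and Layouts

A *scheme* $\Gamma$ is a two-terminal directed multigraph built from single arcs by series and parallel compositions, in which each arc has a color in $\{1,\dots,N\}$. A *path* of $\Gamma$ always goes from source to sink. Let $m_\pi(i)$ be the number of arcs of color $i$ on the path $\pi$.

Let $w$ be a rational probability distribution on the colors. The pair $(\Gamma,w)$ is *balanced* if all paths have the same number $n$ of arcs and
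$$\sum_i w_i\,m_\pi(i)=1\quad\text{for every path }\pi. \tag{3}$$
Let $w(\pi)$ be the total weight of the colors that occur on $\pi$, and let $\operatorname{cov}(\Gamma,w)=\max_\pi w(\pi)$.

Fix an even number $R\ge2$. We draw each scheme as a subgraph of the square grid, called its *layout*. A layout of width $W$ and depth $b$ uses columns $1,\dots,W$ and rows $-b,\dots,N+b$. Its *entry* is the lower left corner and its *exit* is the upper right corner. To *deepen* it, add a vertical edge below the entry and another above the exit. After this, the bottom row contains only the new entry and the top row only the new exit.

**Procedure Layout**

*Single arc of color $i$.* Use depth $0$ and width $R+1$. Go up column $1$ from row $0$ to row $i$. Move through the remaining columns, going alternately down and up between rows $i$ and $i-1$. Continue up the last column to row $N$ (Fig. 1).

*Composition.* Deepen both layouts, at least once each, to the least possible common depth. Place them side by side with one empty column between them.

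- *Series.* Join the first exit to the second entry by a path that descends the empty column.
- *Parallel.* Join the two entries along the bottom row and the two exits along the top row.

```
row 3                   o  exit
                        |
row 2   o---o   o---o   o
        |   |   |   |   |
row 1   o   o---o   o---o
        |
row 0   o  entry
```
FIG. 1. The layout of an arc of color 2, for $N=3$ and $R=4$.

**Lemma 1.** The layout of a scheme with $a$ arcs has width $a(R+2)-1$ and depth less than $a$. Its simple paths from entry to exit correspond one-to-one to the paths of the scheme. If $\pi$ has $n$ arcs and $1\le i\le N$, the corresponding path has exactly
$$2n-1+R\,m_\pi(i) \tag{4}$$
edges between rows $i-1$ and $i$.

*Proof.* The claims hold for one arc. A composition adds the two widths plus one, and increases the larger depth by one. Deepening changes neither the correspondence nor the count (4).

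In a series composition, a simple path crosses the first layout, descends once, and crosses the second. Formula (4) follows from $(2n_1-1)+1+(2n_2-1)=2(n_1+n_2)-1$.

In a parallel composition, the two new horizontal paths meet the layouts only at entries and exits. A simple path therefore crosses exactly one layout and uses no other vertical edge. ■

### 3.2. The Network

Let $(\Gamma,w)$ be balanced, with $a\ge2$ arcs and a layout of width $W$ and depth $b$. Put
$$r=2n-1+R,\qquad K=(W+r)/2 .$$
Both $W$ and $r$ are odd. Since $a\ge\max\{2,n\}$, we have $W\ge r+2$ and $K\ge r+1$.

The graph $G$ has the depot at its center, $W$ spokes leaving it, and $3K(N+2b+1)+1$ concentric rings. There is a vertex wherever a spoke meets a ring. We use the following terms.

- The *rim* is the outermost ring, where the spokes end.
- The other rings are grouped into *belts* of $3K$ consecutive rings, numbered $-b,\dots,N+b$ outward.
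- A *block* is the path of $3K$ vertices in which a spoke meets a belt.
- A *bundle* is the set of $3K$ ring edges between two neighboring blocks of a belt.
- A *gap* is the set of $W$ spoke edges between two consecutive belts, between the depot and the first belt, or between the last belt and the rim. For $1\le i\le N$, *gap $i$* lies between belts $i-1$ and $i$. The other gaps are unnumbered.

Replace one rim edge by a path $P$, which remains part of the rim. If $m_0$ edges lie outside $P$, set $Q=m_0+1$ and give $P$ exactly $KQ-m_0$ edges. Every edge of $G$ has load one, so $K_0=K$. We call this a *web network*. It is simple and planar, and only the depot has degree greater than four. It does not depend on $w$.

Identify the block on spoke $j$ in belt $i$ with the grid point in column $j$ and row $i$. The *track* consists of the gap edges and bundles that correspond to edges of the layout, the edge from the depot to the entry block, and the edge from the exit block to the rim. Every gap contains a track edge. The traversing costs are
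$$c_e=\begin{cases} w_i&\text{on track edges in gap } i,\\ 0&\text{on all other track edges, inside blocks, and on the rim},\\ 2r&\text{elsewhere.}\end{cases}$$
Servicing costs equal traversing costs. The result is a *web instance*. Its graph has size polynomial in $a$, $N$, and $R$.

**Lemma 2.** In a web instance,
$$M=Z=r,\qquad D=\mathrm{OPT}=r+R\,(1-\operatorname{cov}(\Gamma,w)).$$
Moreover, each path $\pi$ of $\Gamma$ gives a solution with $K_0$ routes, independent of $w$, whose deadheading vector $x^\pi$ satisfies
$$cx^\pi=r+R\,(1-w(\pi)). \tag{5}$$

*Proof.* (a) *The cutsets.* Until it reaches the rim, the standard sequence adds one ring at a time. The remaining set $S$ is connected and contains $P$, which has more than $(K-1)Q$ edges. Its cutset has $W$ edges, so $r(S)=2K-W=r$. Every gap is one of these cutsets. The other cutsets of the sequence consist of block edges or edges of $P$. Hence $\bar c(S)=w_i$ for gap $i$ and $\bar c(S)=0$ otherwise, and $Z=r\sum_iw_i=r$.

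(b) *Lower bounds.* The odd vertices are the depot and the $W$ vertices where the spokes meet the rim. Let $x$ satisfy (1), with $cx<2r$. The edges with $x_e$ odd contain a path from the depot to the rim, and this path uses no edge of cost $2r$. After the blocks are contracted, it contains a simple path from entry to exit of the layout. For the corresponding path $\pi$, the sum of $x$ over gap $i$ is at least (4). By (3), $cx\ge r$. Thus $M\ge r$.

If $x$ also satisfies (2) for the gaps, its sum over gap $i$ is at least $r$ as well. Then
$$cx\ \ge\ \sum_i w_i\bigl(2n-1+R\max\{1,m_\pi(i)\}\bigr)=r+R\,(1-w(\pi)).$$
Since $r+R<2r$, the assumption $cx<2r$ loses nothing, and $D\ge r+R(1-\operatorname{cov}(\Gamma,w))$.

(c) *An augmented graph.* Given $\pi$, follow its layout path from the depot to the rim, moving inside blocks as needed. Adding this path to $G$ leaves an even number of odd vertices, all on the rim. Pair them along the rim. We obtain a $0$–$1$ vector $u^\pi$ satisfying (1), of cost $r$. So $M=r$.

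The vector $u^\pi$ has an odd sum on every gap. Where this sum is less than $r$, raise it to $r$ by adding an even number of copies of one track edge. This costs $Rw_i$ in gap $i$ when $m_\pi(i)=0$, and nothing otherwise. Add also $2K$ copies of each block edge and rim edge. Together with $G$, all these copies form a connected even graph $G^\pi$, and their cost is the right-hand side of (5).

A cut of $G^\pi$ with fewer than $2K$ edges cannot split a block or the rim. It cannot split a belt either, since it would then cut each of its $3K$ rings. If it separated the depot from the rim, it would contain a whole gap with its copies, hence at least $W+r=2K$ edges. By Menger's theorem, there are $2K$ edge-disjoint paths from the depot to a fixed rim vertex $o$.

(d) *The routes.* Pair these paths into $K$ closed trails. The unused edges form an even graph, and each of its nontrivial components meets a trail. Insert an Euler tour of each component into such a trail. The $K$ trails now partition the edges of $G^\pi$.

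Let each trail service the original edges outside $P$ that it contains. There are fewer than $Q$ of them. Extend each trail by one turn around the rim from $o$, at no cost, and share out the edges of $P$ so that every load becomes $Q$. This solution satisfies (5). Taking $\pi$ with $w(\pi)$ maximum and using $D\le\mathrm{OPT}$ completes the proof. ■

**Lemma 3.** In a web instance, $\mathrm{LB2}=C_T+r$.

*Proof.* By Theorem 1, it suffices to show that $Z_j+L_j\le r$ for all $j$. This is clear once $U_j$ has reached the rim, because then $L_j=0$. Otherwise, let $\bar c$ be the least cost in the current cutset, and $w'$ the total weight of the numbered gaps strictly beyond it. Then $Z_j=r-r\bar c-rw'$.

We claim that the rim is at distance at most $\bar c+rw'$ from $U_j$. If $U_j$ does not contain all of belt $0$, then $w'=1$ and the path in any $u^\pi$ will do. Otherwise, follow that path from its last vertex in $U_j$. This part lies in the layout of the last arc of $\pi$ or beyond it. It crosses the current cutset once, at cost $\bar c$, and each later numbered gap at most $R+1\le r$ times. This proves the claim.

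More than $r$ vertices are at distance $\bar c$ from $U_j$: they include a whole block or a whole ring. So the first group of copies in Step 1, of which there are at least $r$, are all at distance $\bar c$. Match $r-1$ compulsory vertices with them, taking the copies of vertices off the rim first and in pairs. Match the last compulsory vertex with a copy of a rim vertex; one is free because $W>r$.

Every vertex off the rim has an even number of copies left. The remaining rim copies are also even in number, as are the $W-r$ optional vertices. All these are paired at no cost. Thus $L_j\le r\bar c+rw'$. ■

## 4. LIMITS ON LOWER BOUNDS

### 4.1. Bound LB2 and the Set Partitioning Bound

For $N\ge2$, let $\Gamma$ consist of $N$ parallel paths, the $i$th having $N$ arcs of color $i$. With $w_i=1/N$, the pair is balanced and $\operatorname{cov}(\Gamma,w)=1/N$. Take $R=2N^2$.

**Theorem 2.** In this web instance,
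$$\mathrm{LB2}-C_T=\mathrm{SP}=2N^2+2N-1,\qquad D=\mathrm{OPT}=4N^2-1 .$$

*Proof.* By Theorem 1 and Lemmas 2 and 3, only $\mathrm{SP}\le r$ remains to be shown. Let $\bar u$ be the average of the $N$ vectors $u^\pi$. It costs $r$ and satisfies the odd cutset inequalities. By (4), its sum on each numbered gap is $r$.

Define $z=\bar u$ on the numbered gaps. In each other gap, let $z$ be $r$ on one track edge and zero on the rest. We construct a random route that services every edge with probability $1/K$.

(i) In each gap, the numbers $(1+z_e)/K$ are at most one and sum to two. We can therefore choose two distinct edges so that $e$ is chosen with probability $(1+z_e)/K$. The route uses one on its way to the rim and the other on its way back. It services a chosen edge $e$ with probability $1/(1+z_e)$.

(ii) In each belt, the route moves clockwise from the block where it arrives to the block where it leaves, by less than a full turn. On the way out, it first makes an additional full turn. Each bundle is thus crossed between one and three times. If the expected number is $\alpha$, add a crossing there and back with probability $(3-\alpha)/2$. The at most five crossings use distinct edges of the bundle, chosen uniformly, and all of them are serviced. Each bundle edge is serviced with probability $3/(3K)$.

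(iii) The route traverses all block edges and rim edges, and so visits every vertex. It services each of these edges outside $P$ with probability $1/K$. Its load $\ell$ so far is at most $m_0$ and has mean $m_0/K$. It also services a uniformly chosen set of $Q-\ell$ edges of $P$. Each edge of $P$ is then serviced with probability $(Q-m_0/K)/(KQ-m_0)=1/K$.

(iv) The route goes back and forth, without service, along every edge of cost zero.

Give each route $K$ times its probability as its weight. The resulting vector $x$ equals $\bar u$ on the edges of positive cost and is at least $\bar u$ on the others. So it costs $r$ and satisfies the odd cutset inequalities. Every route visits every vertex, so $x(\delta(S))+|\delta(S)|\ge2K$ for all nonempty $S\subseteq V-\{1\}$. This implies (2). ■

### 4.2. Bounds Computable in Polynomial Time

A *label cover game* consists of a bipartite graph $(X,Y,F)$ without isolated vertices, label sets $A$ and $B$, maps $\varphi_f:A\to B$ for $f\in F$, and a rational probability distribution $\mu$ on $F$. A *labeling* $\ell$ assigns labels from $A$ to $X$ and from $B$ to $Y$. It satisfies the edge $f=(u,v)$ if $\varphi_f(\ell(u))=\ell(v)$. Let $\operatorname{viol}(\ell)$ be the weight of the unsatisfied edges. The *value* of the game is $1-\min_\ell\operatorname{viol}(\ell)$.

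We use the following consequence of the PCP and parallel repetition theorems [2, 20].

> For every $\eta>0$, there are label sets $A$ and $B$ for which it is NP-hard to distinguish games of value $1$ from games of value at most $\eta$.

The next lemma starts from the set cover gadget of Lund and Yannakakis [18] and Feige [11], and substitutes it into itself. Couëtoux et al. [9] used a self-reduction to show that the maximum number of labels on a path of an acyclic digraph has no constant factor approximation unless P = NP. We need further properties: the graph must be a balanced scheme, and a game of value $1$ must give a path that collects all the weight.

**Lemma 4.** For every $0<\varepsilon<1$, there are $\eta>0$ and an integer $h\ge1$ with the following property. For fixed label sets, a game can be transformed in polynomial time into a balanced pair $(\Gamma,w)$ such that:

(a) $\Gamma$ has at least two arcs and does not depend on $\mu$;

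(b) each labeling $\ell$ determines a path $\pi_\ell$, independent of $\mu$, with $w(\pi_\ell)=(1-\operatorname{viol}(\ell)/4)^h$;

(c) if the game has value at most $\eta$, then $\operatorname{cov}(\Gamma,w)\le\varepsilon$.

*Proof.* Put $k=\lceil2/\varepsilon\rceil$, $\eta=1/(2k^2)$, and $\gamma=2^{-2k-1}$. Choose $h$ with $(1-\gamma)^h\le\varepsilon/2$.

*The first scheme.* Its set $C$ of colors consists of the pairs $(f,z)$ with $f\in F$ and $z\in\{0,1\}^B$. The weight of $(f,z)$ is $\mu(f)2^{-|B|}$.

For $u\in X$ and $\alpha\in A$, form a path with one arc for each color $(f,z)$ such that $f$ is incident with $u$ and $z(\varphi_f(\alpha))=1$. For $v\in Y$ and $\beta\in B$, form a path with one arc for each $(f,z)$ such that $f$ is incident with $v$ and $z(\beta)=0$. Join the paths of each vertex in parallel, and join the results in series. Call this scheme $\Gamma_1$.

The paths of $\Gamma_1$ correspond to the labelings. On the path of $\ell$, the color $(f,z)$ with $f=(u,v)$ occurs
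$$z(\varphi_f(\ell(u)))+1-z(\ell(v))$$
times. The average of this number over $z$ is one, so $\Gamma_1$ is balanced. The number is never zero if $f$ is satisfied, and is zero for a quarter of the vectors $z$ otherwise. The path therefore collects weight $1-\operatorname{viol}(\ell)/4$.

Suppose that the game has value at most $\eta$. We claim that

$$\text{any } k \text{ or fewer paths of }\Gamma_1\text{ together miss colors of weight at least }\gamma. \tag{6}$$

The paths give each vertex a list of at most $k$ labels. Call an edge *good* if some pair of labels from its two lists satisfies it. Random choices from the lists satisfy each good edge with probability at least $1/k^2$. So the good edges have weight at most $k^2\eta=1/2$.

For any other edge $f=(u,v)$, the image under $\varphi_f$ of the list of $u$ is disjoint from the list of $v$. A fraction at least $2^{-2k}$ of the vectors $z$ are zero on the first set and one on the second. The corresponding colors are missed, which proves (6).

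*Substitution.* Given $\Gamma_j$ with color set $C^j$, replace each arc of color $\sigma$ by a copy of $\Gamma_1$ in which every color $i$ is renamed $(\sigma,i)$. This gives $\Gamma_{j+1}$. Let $\Gamma=\Gamma_h$, with the product distribution $w$ on $C^h$. Its size is polynomial because $h$ is fixed, and all its paths have $|C|^h$ arcs. Property (a) is clear. Following the path of $\ell$ in every copy gives (b).

Any path $\pi$ of $\Gamma_h$ projects to a path $\pi_j$ of each $\Gamma_j$. Draw $(i_1,\dots,i_h)$ from $w$, and let $T_j$ be the number of arcs of color $(i_1,\dots,i_j)$ on $\pi_j$, with $T_0=1$. Given $i_1,\dots,i_j$, the variable $T_{j+1}$ counts the occurrences of the random color $i_{j+1}$ on $T_j$ fixed paths of $\Gamma_1$. Its conditional mean is $T_j$. Thus every $T_j$ has mean one, and $(\Gamma,w)$ is balanced.

For (c), put $p_j=\Pr[T_j>0]$. Markov's inequality gives $\Pr[1\le T_j\le k]\ge p_j-1/k$. On this event, $T_{j+1}=0$ with conditional probability at least $\gamma$, by (6). Also, $T_j=0$ implies $T_{j+1}=0$. Hence
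$$p_{j+1}-1/k\le(1-\gamma)(p_j-1/k),$$
and $w(\pi)=p_h\le1/k+(1-\gamma)^h\le\varepsilon$. ■

Recall that $M=Z=\mathrm{LB2}-C_T=r$ in every web instance. The next theorem says that the two ends of the interval $\max\{M,Z\}\le D\le M+Z$ cannot be told apart efficiently.

**Theorem 3.** For every $0<\varepsilon<1$, it is NP-hard to distinguish web instances with $D=\mathrm{OPT}=r$ from web instances with $D=\mathrm{OPT}\ge(2-\varepsilon)r$.

*Proof.* Apply Lemma 4 with $\varepsilon/2$ to a game whose value is either $1$ or at most $\eta$. Build the web instance with $R=2\lceil2n/\varepsilon\rceil$. Then $r\le(1+\varepsilon/2)R$, so $R\ge(1-\varepsilon/2)r$.

If the value is $1$, then $\operatorname{cov}(\Gamma,w)=1$, and Lemma 2 gives $D=\mathrm{OPT}=r$. Otherwise, it gives
$$D=\mathrm{OPT}\ge r+(1-\varepsilon/2)^2r\ge(2-\varepsilon)r. \qquad\blacksquare$$

**Corollary 1.** Let $0<\varepsilon\le1/2$, and suppose that a bound $\beta$ satisfies $(1/2+\varepsilon)D\le\beta\le\mathrm{OPT}$ on all web instances.

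(a) If $\beta$ is computable in polynomial time, then P = NP.

(b) If the inequality $\mathrm{OPT}\ge\beta$ always has a proof of polynomial length, in a sound proof system checkable in polynomial time, then NP = coNP.

*Proof.* In the first case of Theorem 3, no valid bound exceeds $r$. In the second,
$$\beta\ge(1/2+\varepsilon)(2-\varepsilon)r\ge(1+\varepsilon)r. \tag{7}$$
So computing $\beta$ decides between the cases, and a proof of $\mathrm{OPT}\ge\beta$ certifies the second. ■

Since all loads are one, part (a) also covers algorithms whose running time is polynomial in $Q$. An example is the dynamic programming bound LB4 of [6], with polynomially many subgradient steps. Part (b) covers linear programs in $x$ with exponentially many inequalities, even if separation is NP-hard, provided that each inequality has a short certificate of validity. A basic dual solution then serves as the proof.

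The construction also determines the approximability of a problem in which loads do not appear.

**Corollary 2.** Given a connected graph $G$ with nonnegative costs, two vertices, and an integer $K$, consider adding copies of edges at least cost so that the graph becomes even and has $2K$ edge-disjoint paths between the two vertices. This problem has a polynomial time 2-approximation. For every $\varepsilon>0$, it is NP-hard to approximate within $2-\varepsilon$, even on planar graphs.

*Proof.* Parts (b) and (c) of the proof of Lemma 2 show that the optimum on a web instance, for the depot and $o$, is $D$. Hardness follows from Theorem 3.

For the algorithm, add a cheapest set of edges that makes $G$ even, and orient the result along an Euler tour. Give these arcs capacity one and cost zero. For each edge $e$, add uncapacitated arcs of cost $c_e$ in both directions. Find an integer minimum cost flow of value $K$ between the two vertices, and add two copies of $e$ for each unit on its uncapacitated arcs. Half the oriented edges of any cut point each way, so every cut separating the two vertices now has at least $2K$ edges.

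Let $x^*$ be optimal. With capacities $x^*_e/2$ on the added arcs, every separating cut would still have capacity at least $K$. After opposite flows are canceled, this gives a flow of cost at most $cx^*/2$. So each of the two additions costs at most $cx^*$. ■

### 4.3. Linear and Semidefinite Relaxations

Fix a graph, its loads, and the capacity. A *relaxation of size $s$* is a set
$$\mathcal R=\{x:\ \mathcal A(x,\xi)\succeq0\text{ for some }\xi\}$$
that contains the deadheading vectors of all solutions with $K_0$ routes. Here $\mathcal A$ is an affine map into the symmetric $s\times s$ matrices. For costs $c$, the relaxation gives the bound $\inf\{cx:x\in\mathcal R\}$.

A linear program with $s$ inequalities and any number of auxiliary variables and equations is a special case, once the equations are eliminated and $\mathcal R$ is read as the affine image of the resulting feasible set. Formulations that discard dominated solutions are also covered, since adding the nonnegative orthant increases the size by only $|E|$. The relaxation need not be efficiently constructible, but it may not depend on $c$.

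The *psd rank* of a nonnegative matrix is the least $s$ such that its entries can be written as $\operatorname{tr}(\Lambda_i\Lambda'_j)$ with positive semidefinite $s\times s$ matrices. An *equation* will mean a linear equation modulo 2 in three distinct variables. We use four known results.

**(F1)** (Factorization; see [14].) For finitely many inequalities valid on $\mathcal R$ and finitely many points of $\mathcal R$, the matrix of slacks has psd rank at most $s+1$. This is semidefinite duality, applied in the smallest face of the cone that contains the feasible matrices.

**(F2)** (Raz [20].) There is $\theta<1$ such that, for every game with $|A|=4$, $|B|=2$, and value at most $8/9$, the $t$-fold product game has value at most $\theta^t$.

**(F3)** (Grigoriev [15], Schoenebeck [21].) For every $\Delta$, there is a list $\Psi$ of equations in some number $m$ of variables with two properties. Every assignment violates at least a third of them. If $\chi_j$ is the indicator that equation $j$ is violated, there is no identity $-1=\sum_i g_i^2+\sum_jp_j\chi_j$ on $\{0,1\}^m$ with real polynomials satisfying $\deg g_i\le\Delta/2$ and $\deg p_j\le\Delta$.

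**(F4)** (Lee et al. [16, Theorem 1.8].) Suppose that $f:\{0,1\}^m\to\mathbb R_+$ is not a sum of squares of polynomials of degree at most $\Delta/2$. For $\nu\ge2m$, form the matrix with entries $f(y_I)$, where $I$ ranges over the $m$-subsets of $\{1,\dots,\nu\}$ and $y$ over $\{0,1\}^\nu$. Its psd rank is at least $C_f(\nu/\log\nu)^{(\Delta-2)/4}$, where $C_f>0$ depends only on $f$.

The use of (F3) with (F4) follows [16]. It applies here because the distribution $\mu$ affects only the costs of a web instance.

**Theorem 4.** For every $0<\varepsilon\le1/2$, there is a sequence of web networks $G_\nu=(V_\nu,E_\nu)$ with $|E_\nu|\to\infty$ and the following property. If relaxations of size $s_\nu$ for $G_\nu$ give bounds of at least $(1/2+\varepsilon)D$ for all nonnegative costs, then
$$\frac{\log s_\nu}{\log|E_\nu|}\to\infty .$$

*Proof.* Take $\eta$ and $h$ from Lemma 4 for $\varepsilon/2$, and choose $t$ with $\theta^t\le\eta$.

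(a) *The networks.* Form a game in which $X$ is the set of all equations in $\nu$ variables and $Y$ is the set of variables. An equation is labeled by one of its four satisfying assignments, and a variable by a bit. Each equation is joined to its three variables, and an edge is satisfied when the two labels agree.

Apply Lemma 4 to the $t$-fold product of this game, and build $G_\nu$ with $R$ as in Theorem 3. No distribution is needed for this. We have $|E_\nu|\le\nu^{\kappa}$ for large $\nu$, where $\kappa$ depends only on $\varepsilon$.

(b) *The costs.* Fix $\Delta\ge3th$ and take $\Psi$ from (F3). For an $m$-set $I$, place $\Psi$ on the variables in $I$, in increasing order. Choose an edge of the base game by taking a uniform equation of this list and a uniform variable of that equation. The resulting game has value at most $1-\frac13\cdot\frac13=8/9$. By (F2), its $t$-fold product has value at most $\eta$.

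Let $c^I$ be the corresponding costs on $G_\nu$. As in Theorem 3, $D\ge(2-\varepsilon)r$. By (7) and $R\le r$, the inequality
$$c^Ix\ge r+\varepsilon R \tag{8}$$
is valid on the relaxation.

(c) *The solutions.* Given $y\in\{0,1\}^\nu$, label each variable by its value. Label each equation by the satisfying assignment that agrees with $y$ on its first two variables. Use these labels in every coordinate of the product game. Lemmas 4 and 2 give a deadheading vector $x^y$ that does not depend on $I$.

An edge of the base game is unsatisfied exactly when $y$ violates its equation and the edge leads to the third variable. Let $\psi$ be the average of the functions $\chi_j$. The product labeling then violates weight $1-(1-\psi(y_I)/3)^t$. By (5) and Lemma 4(b), the slack of $x^y$ in (8) is $R\,f(y_I)$, where
$$f=1-\varepsilon-\left(\frac34+\frac14\Bigl(1-\frac\psi3\Bigr)^t\right)^h .$$

(d) *The rank.* By Lemma 4(c), $f\ge1-\varepsilon-\varepsilon/2>0$ on $\{0,1\}^m$. As a polynomial in $\psi$, the function $f$ has degree $th$ and constant term $-\varepsilon$. Each $\chi_j$ has degree three, so
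$$f=-\varepsilon+\sum_jp_j\chi_j\quad\text{with }\deg p_j\le3th\le\Delta .$$
If $f$ were a sum of squares of polynomials of degree at most $\Delta/2$, dividing by $\varepsilon$ would give an identity excluded by (F3). Therefore (F1) and (F4) yield
$$s_\nu+1\ge C_f(\nu/\log\nu)^{(\Delta-2)/4}.$$
Hence $\liminf_\nu \log s_\nu/\log|E_\nu|\ge(\Delta-2)/(4\kappa)$. Neither the networks nor $\kappa$ depend on $\Delta$, which can be taken arbitrarily large. ■

## 5. COMPARISON OF THE BOUNDS

Table I gives the largest constant fraction of $D$ that each kind of bound can certify on all instances. On web instances $D=\mathrm{OPT}$, so the upper limits also measure a loss against the true optimal deadheading cost.

TABLE I. Worst-case fraction of $D$.

| Bound | Fraction | Assumption | Source |
|---|---|---|---|
| LB2 | exactly 1/2 | none | Theorems 1, 2 |
| Set partitioning with all capacity and odd cutset inequalities | exactly 1/2 | none | Theorems 1, 2 |
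| Cost-independent linear or semidefinite relaxation of polynomial size | at most 1/2 | none | Theorem 4 |
| Any polynomial time bound | at most 1/2 | P ≠ NP | Corollary 1 |
| Any bound with polynomial certificates | at most 1/2 | NP ≠ coNP | Corollary 1 |

The edges of cost zero are not essential for Corollary 1. The vectors $x^\pi$ have polynomially bounded entries. Raising all zero costs to a sufficiently small inverse polynomial value therefore adds less than $\varepsilon r$ to OPT in the first case of Theorem 3, and it does not lower $D$ in the second.

These are worst-case statements, and they are consistent with the gains that later bounds show over LB2 on test problems. On web instances, $C_T$ is much larger than OPT, so we make no claim about ratios of total costs. The construction also needs many vehicles and large cutsets. Unless P = NP, a polynomial time bound with a better constant guarantee than LB2 must rely on some restriction of the instances, and planarity, unit loads, and the absence of nonrequired edges do not suffice.
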